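\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathcal{I}}
\newcommand{\Y}{\mathcal{O}}
\newcommand{\DC}{\mathcal{DC}}
\newcommand{\NDC}{\mathcal{NDC}}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\ev}{\Diamond}
\newcommand{\alw}{\square}
\newcommand{\until}{\,\mathcal{U}\,}

\begin{document}

\begin{frontmatter}

\title{A Short Correctness Proof for the Identification of Minimal
Independent Variable Sets in LTL Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oca, Hermo and Bolotov refined a decomposition algorithm of Iannopollo so
that, using a model checker, it splits the system variables of a linear
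temporal logic formula into minimal independent sets. Independence is
understood here in terms of traces, not strategies. Their correctness proof
passes through an algebra of projections and joins of sets of traces. We prove
the same theorem, for the same algorithm, directly from the definition of
independence. The proof needs one lemma, which is obtained by exchanging some
variables with their primed copies in that definition.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A specification in Linear Temporal Logic (LTL) \citep{P77} describes how the
variables controlled by a system must respond to those controlled by its
environment. Constructing an implementation from such a specification is
expensive \citep{PR89}, so it is useful to know beforehand which groups of
system variables can be treated separately.

The algorithm $\DC$ of \citet{I18} and \citet{I24} finds such groups, called
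independent sets, by reading the counterexamples produced by a model checker.
The sets it finds can be larger than necessary. \citet{OHB} changed the way in
which counterexamples are read, and proved that the resulting algorithm,
$\NDC$, is complete: every set it returns is independent and has no non-empty
proper independent subset.

In this paper, we give a short proof of that theorem. The algorithm grows a
set $V$ from one variable, guided by disagreements between variables and their
primed copies in counterexamples to the independence of $V$. If an independent
set $U$ contains $V$, then all disagreements outside $U$ can be erased from a
counterexample, and what remains is still a counterexample. We obtain this
fact by renaming variables in the formula that defines the independence
of~$U$. It implies that $V$ never leaves $U$. Minimality follows because the
definition of independence treats $U$ and its complement alike.

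\subsection*{Related Work}

The only earlier proof we know is that of \citet{OHB}. It introduces
projections and joins of sets of traces, together with four groups of
algebraic laws. It then translates between formulae and joins (their Lemmas~2
and~3), characterises independence through further projections (Lemma~4),
shows that the difference of two nested independent sets is independent
(Lemma~5), and shows that a variable outside an independent superset of $V$
can be equated with its copy without losing all counterexamples (Lemma~6).

Our Lemma~\ref{lem:erase} is an explicit form of their Lemma~6, and the
invariant $V\subseteq U$ also comes from their proof. Our termination argument
includes the observation made in their Lemma~1. Our contribution is the direct
proof of Lemma~\ref{lem:erase}, together with the use of the full complement
of $U$ in place of the difference $V\setminus U$. With these two changes, the
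algebra and their Lemmas~2--5 are no longer needed.

The underlying ideas are classical in database theory. If the models of a
formula are viewed as the rows of a table, with one column per variable, then
independence is a multivalued dependency on the environment columns. Reading
such a dependency as permission to exchange parts of two rows, and its
symmetry under complementation, go back to \citet{F77} and \citet{BFH77}. The
existence and uniqueness of a finest product decomposition of a relation are
also known; see \citet{OKA08}. In propositional logic, \citet{LJH08} search
for decompositions using copies of a function and optional equalities between
variables and their copies. For reactive synthesis, \citet{FGP21} give a
different decomposition method, based on independent sublanguages. Our proof
does not rely on any of these results.

\section{Preliminaries}
\label{sec:preliminaries}

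\subsection*{Linear Temporal Logic}

Formulae are built from propositional variables with the Boolean connectives
and the temporal operators $\nx$ (next) and $\mathcal{U}$ (until). A
\emph{trace} is an infinite sequence $\tau=\tau_0,\tau_1,\dots$ of states,
each state being the set of variables that are true at that moment. Write
$\tau^i$ for the suffix that starts at $\tau_i$. Then $\tau\models p$ if
$p\in\tau_0$; $\tau\models\nx\psi$ if $\tau^1\models\psi$; and
$\tau\models\psi\until\chi$ if there is a $j\geq 0$ with $\tau^j\models\chi$
and $\tau^i\models\psi$ for all $i<j$. The Boolean connectives and the
constants $\mathbf{T},\mathbf{F}$ have their usual meaning. We write $\ev\psi$
for $\mathbf{T}\until\psi$ and $\alw\psi$ for $\neg\ev\neg\psi$. A trace
\emph{falsifies} a formula if it does not satisfy it, and a formula is
\emph{valid} if no trace falsifies it.

By these clauses, the truth of a formula depends only on the sequences of
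values taken by the variables occurring in it, and not on their names. In
particular, renaming variables preserves validity.

\subsection*{Independent sets of variables}

Fix a formula $\varphi$ over $\E\cup\Y$, where $\E$ and $\Y$ are disjoint
finite sets of environment and system variables. Each $y\in\Y$ has a fresh
copy $y'$, and traces range over the original variables and these copies. For
$V\subseteq\Y$, put $\overline V=\Y\setminus V$ and $V'=\{y'\mid y\in V\}$. We
use the notion of independence of \citet{I24}, as formulated by \citet{OHB}.

\begin{definition}[Independent set]
\label{def:ind}
For $V\subseteq\Y$, let $\varphi_V$ be the result of replacing every
$y\in\overline V$ by $y'$ in $\varphi$. The set $V$ is \emph{independent} (in
$\varphi$) if
\[
\Phi_V \;=\; (\varphi_V\wedge\varphi_{\overline V})\to\varphi
\]
is valid. A non-empty independent set is \emph{minimal} if none of its
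non-empty proper subsets is independent.
\end{definition}

The formulae $\Phi_V$ and $\Phi_{\overline V}$ differ only in the order of two
conjuncts. Hence \emph{the complement of an independent set is independent}.

\begin{definition}[Mismatch]
A variable $y\in\Y$ is \emph{mismatched} in a trace $\tau$ if $y$ and $y'$
have different values at some state, that is, if
$\tau\models\ev(y\leftrightarrow\neg y')$.
\end{definition}

\subsection*{The decomposition algorithm}

Algorithm~\ref{alg:main} shows $\DC$. A query \texttt{CheckValidity}$(\psi)$
reports whether $\psi$ is valid and, if it is not, supplies a trace that
falsifies $\psi$. The function \texttt{ParseTrace} returns all variables of
$\overline V$ that are mismatched in that trace.

\begin{algorithm}[ht]
\small
\caption{$\DC$ \citep{I18,I24}}
\label{alg:main}
\KwIn{a formula $\varphi$ over $\E\cup\Y$}
clusters, $R\gets\emptyset,\Y$\;
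\While{$R\neq\emptyset$}{
  choose $x\in R$ and set $V\gets\{x\}$\;
  \Repeat{passed}{
    passed, $\sigma\gets$ \texttt{CheckValidity}$(\Phi_V)$\;
    \If{not passed}{
      $V\gets V\cup{}$\texttt{ParseTrace}$(\varphi,V,\sigma)$\;
    }
  }
  clusters, $R\gets$ clusters${}\cup\{V\},\ R\setminus V$\;
}
\Return clusters\;
\end{algorithm}

The next example, which is Example~6 of \citet{OHB} with different letters,
shows that a cluster of $\DC$ need not be minimal.

\begin{example}
\label{ex:running}
Let $\E=\{p\}$, $\Y=\{a,b,c,d\}$ and
\[
\varphi=\alw\bigl((\neg p\to\nx(a\vee b))\wedge(p\to\nx(c\vee d))\bigr).
\]
The set $\{a,b\}$ is independent, because $\varphi_{\{a,b\}}$ enforces the
first implication at every state and $\varphi_{\{c,d\}}$ enforces the second.
The trace $\sigma=\{a',b',c',d\}^\omega$, which repeats one state forever,
falsifies $\Phi_{\{a\}}$. Since $b$, $c$ and $d$ are all mismatched in
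$\sigma$, a run of $\DC$ may go from $\{a\}$ straight to $\Y$.
\end{example}

\section{A property that gives completeness}
\label{sec:property}

In Example~\ref{ex:running}, the mismatches of $c$ and $d$ have nothing to do
with the failure of $\Phi_{\{a\}}$. The following lemma shows that mismatches
outside an independent superset can always be removed.

\begin{lemma}
\label{lem:erase}
Let $V\subseteq U\subseteq\Y$, where $U$ is independent, and let $\tau$
falsify $\Phi_V$. Obtain $\tau^*$ from $\tau$ by giving $y'$ the value of $y$,
at every state and for every $y\in\overline U$. Then $\tau^*$ also falsifies
$\Phi_V$.
\end{lemma}

\begin{proof}
Put $B=U\setminus V$ and $C=\overline U$, and write $\varphi$ as
$\varphi(V,B,C)$, leaving the environment variables implicit. That $\tau$
falsifies $\Phi_V$ means that it satisfies
\begin{equation}
\label{eq:three}
\varphi(V,B',C'),\qquad \varphi(V',B,C),\qquad \neg\varphi(V,B,C).
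\end{equation}
That $U$ is independent means that
\[
\bigl(\varphi(V,B,C')\wedge\varphi(V',B',C)\bigr)\to\varphi(V,B,C)
\]
is valid. Exchanging each variable of $B$ with its copy gives the valid
formula
\[
\bigl(\varphi(V,B',C')\wedge\varphi(V',B,C)\bigr)\to\varphi(V,B',C).
\]
Hence $\tau\models\varphi(V,B',C)$, which is to say that
$\tau^*\models\varphi(V,B',C')$. The other two formulae in~\eqref{eq:three} do
not mention $C'$, so $\tau^*$ satisfies them too.
\end{proof}

\section{The complete algorithm}
\label{sec:complete}

The algorithm $\NDC$ is Algorithm~\ref{alg:main} with \texttt{ParseTrace}
replaced by the function in Algorithm~\ref{alg:parse}. This function forbids
mismatches, one variable at a time, until no counterexample remains, and it
returns only the last variable chosen.

\begin{algorithm}[ht]
\small
\caption{\texttt{NewParseTrace} \citep{OHB}}
\label{alg:parse}
\KwIn{$\varphi$, $V$, and a trace $\sigma$ that falsifies $\Phi_V$}
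passed, binds, $\tau\gets\mathit{false},\mathbf{F},\sigma$\;
\While{not passed}{
  choose $z\in\overline V$ that is mismatched in $\tau$\;
  binds $\gets$ binds${}\vee\ev(z\leftrightarrow\neg z')$\;
  passed, $\tau\gets$ \texttt{CheckValidity}$(\text{binds}\vee\Phi_V)$\;
}
\Return $\{z\}$\;
\end{algorithm}

\subsection*{Example~\ref{ex:running} revisited}

For $V=\{a\}$ and $U=\{a,b\}$, Lemma~\ref{lem:erase} turns $\sigma$ into
$\sigma^*=\{a',b',d,d'\}^\omega$. This trace falsifies every query made by
\texttt{NewParseTrace} as long as only $c$ or $d$ has been chosen. Once $b$ is
chosen the query is valid, so the function returns $\{b\}$ and the cluster is
$\{a,b\}$.

\subsection*{Correctness of the algorithm}

We now prove Theorem~1 and Corollary~2 of \citet{OHB}. The statements below
hold for all choices of variables and all counterexamples supplied by the
model checker. The original precondition that $\varphi$ be satisfiable is not
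needed.

\begin{theorem}
\label{thm:main}
On every LTL formula $\varphi$, the algorithm $\NDC$ terminates. The cluster
computed by an iteration of its main loop, starting from a variable $x$, is
independent and
\begin{itemize}
\item[(i)] is contained in every independent set that contains $x$;
\item[(ii)] has no non-empty proper independent subset.
\end{itemize}
\end{theorem}

\begin{proof}
Each pass through the loop of \texttt{NewParseTrace} begins with a trace
$\tau$ that falsifies $\text{binds}\vee\Phi_V$. In other words,
\begin{equation}
\label{eq:inv}
\begin{array}{c}
\text{$\tau$ falsifies $\Phi_V$, and}\\
\text{no variable chosen earlier in this call is mismatched in $\tau$.}
\end{array}
\end{equation}
As $\tau$ satisfies $\varphi_V$ but not $\varphi$, some $z\in\overline V$ is
mismatched in $\tau$, and by~\eqref{eq:inv} no such $z$ has been chosen
before in this call. So the call ends within $|\overline V|$ passes and adds a
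new variable to $V$. The inner loop of Algorithm~\ref{alg:main} therefore
ends, and its exit test says that $V$ is independent. The main loop ends
because each iteration removes $x$ from $R$.

For (i), let $U$ be independent with $x\in U$. Initially $V=\{x\}\subseteq U$.
Suppose that $V\subseteq U$ when a call is made, and that the call returns
$\{z\}$. Let $\tau$ be the trace with which its last pass begins. The trace
$\tau^*$ of Lemma~\ref{lem:erase} still satisfies~\eqref{eq:inv}, since it
falsifies $\Phi_V$ and has no new mismatches. Thus $\tau^*$ falsifies every
disjunct of the last query other than $\ev(z\leftrightarrow\neg z')$. That
query is valid, so $z$ is mismatched in $\tau^*$. No variable of $\overline U$
is mismatched in $\tau^*$, so $z\in U$ and the inclusion $V\subseteq U$ is
preserved.

For (ii), let $U$ be an independent subset of the final set $V$. If $x\in U$,
then (i) gives $U=V$. Otherwise $x$ lies in the independent set $\overline U$,
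and (i) gives $V\subseteq\overline U$, so $U=\emptyset$.
\end{proof}

\begin{corollary}
On every LTL formula $\varphi$, the clusters returned by $\NDC$ are minimal
independent sets that partition $\Y$. At most $|\Y|^2$ validity queries are
made.
\end{corollary}

\begin{proof}
The clusters are minimal independent sets by Theorem~\ref{thm:main}, and they
cover $\Y$ because $R$ is empty at the end. If $W$ is computed before $V$,
then the initial variable of $V$ lies in the independent set $\overline W$, so
$V\subseteq\overline W$ by~(i). Hence the clusters are pairwise disjoint.

A cluster $V$ takes $|V|$ queries in Algorithm~\ref{alg:main} and $|V|-1$
calls to \texttt{NewParseTrace}, each making at most $|\Y|-1$ queries. This is
at most $|V|\,|\Y|$ queries, and summing over the clusters gives the bound.
\end{proof}

\section{Conclusion}

The completeness of $\NDC$ comes from two symmetries of
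Definition~\ref{def:ind}. Exchanging variables with their copies shows that a
cluster stays inside any independent set in which it starts. Exchanging a set
with its complement then shows that the clusters are minimal and disjoint.

Like the original theorem, the result concerns independence defined through
the traces that satisfy a formula. It does not address the question, raised by
\citet{OHB}, of minimality when only the traces produced by winning strategies
are taken into account.

\end{document}
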